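# A sharp threshold for the amount of data in optimal stopping with unknown transition probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Markov chain with at most $M$ states and an unknown transition matrix has to be stopped at minimal expected total cost. Running costs are non-negative, terminal costs lie in $[0,1]$, and the probability of returning to any non-final state is at most $q\in[1/2,1)$. Before the start, $N$ transitions from each state are observed. We study the largest possible gap, over all such models and all priors, between the Bayesian optimal cost and the optimal cost with a known matrix. The gap never exceeds $1/2$, and an example shows that it tends to $1/2$ when $Mq^N\to\infty$. Once $N$ exceeds $\ln M/\ln(1/q)$ by any fixed factor greater than one, the gap is of exact order $((1-q)N)^{-1/2}$. The posterior-mean rule, which is optimal in the two-state game of Horiguchi and Piunovskiy, can still fail when $N$ is of order $M^{1/4}$.

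**Keywords:** optimal stopping, unknown transition matrix, Bayesian method, sample complexity, lower bound

## 1. Introduction

This article is about the cost of not knowing the transition matrix of a Markov chain which has to be stopped. The Bayesian policy makes the best use of the available observations. We ask how many observations it needs in order to do almost as well as a decision maker who knows the matrix.

Bayesian control of Markov chains goes back to Martin (1967) and Rieder (1975). Horiguchi and Piunovskiy (2013) developed it for undiscounted stopping and solved a two-state game with an unknown probability of returning to the initial state. Their solution involves the largest possible value of that probability, and their optimal rule treats its posterior mean as the true value. We examine both features for an arbitrary finite state space.

For general decision processes, the number of transitions needed from each state grows with the horizon: see Azar, Munos and Kappen (2013) for the discounted case and Chen, Tirinzoni, Pirotta and Lazaric (2023) for the total cost. The horizon-free bound of Li, Wang and Yang (2021) counts whole episodes rather than transitions. In our model the expected duration can be of order $M/(1-q)$, so a bound proportional to the horizon is linear in $M$.

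Stopping problems can be easier, as Russo, Zeevi and Zhang (2021) observed. The closest result is due to Jin, Kesselheim, Ma and Singla (2024). For a finite sequence of independent rewards in $[0,1]$, they show that $O(\varepsilon^{-2})$ samples of each reward give accuracy $\varepsilon$, whatever the length of the sequence. In that model no state is visited twice.

We allow Markov dependence and repeated visits. Let $R$ be the worst-case gap described in the abstract, and put $L=1/(1-q)$ and $N^*=\ln M/\ln(1/q)$. We prove that

$$\frac12-\frac{6}{(Mq^N)^{1/9}}\le R\le\frac12,$$

and that $R$ is of exact order $\sqrt{L/N}$ for $N\ge(1+\gamma)N^*$, with constants depending only on $\gamma>0$. Thus, for large $M$, $(1-\gamma)N^*$ observations per state can be worthless, while $(1+\gamma)N^*$ are enough for every prior. A small gap $\varepsilon$ requires, and is achieved with, order $L(\varepsilon^{-2}+\ln M)$ observations per state. We have not found this threshold or this order in the literature.

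Section 2 contains the definitions. The upper bounds are proved in Section 3. Section 4 presents the examples which give the lower bounds, and an example in which the posterior-mean rule fails.

## 2. Problem statement

Let $S$ be a finite state space, $x_0$ the initial state and $Q$ the transition matrix. In state $i$ one either stops and pays $C(i)$, or pays $c(i)$ and observes the next state. On a set $S_0\subset S$ of *final* states, stopping is compulsory. Equivalently, these states are absorbing and have running cost $1$. The costs are known, and $Q$ has a known prior distribution $F$.

**Assumption 1** *We have $c\ge0$ and $0\le C\le1$. For $F$-almost every $Q$ and every $i\notin S_0$, the chain started at $i$ returns to $i$ before entering $S_0$ with probability at most $q$.*

Throughout, $q\in[1/2,1)$, $M\ge2$, $N\ge1$, and

$$L=\frac1{1-q},\qquad N^*=\frac{\ln M}{\ln(1/q)}.$$

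Note that $1/L\le\ln(1/q)\le2/L$. Let $\tau$ be the entrance time of the unstopped chain to $S_0$. A given state is visited more than $k$ times before $\tau$ with probability at most $q^k$. In particular, $E\tau<\infty$.

The *data* consist of $N$ draws from each row $Q_{i\cdot}$, $i\notin S_0$. Given $Q$, these draws are independent of one another and of the trajectory to be stopped. A policy $\pi$ may use the data, the trajectory observed so far, and randomization. Let $W(\pi,Q)$ be its expected total cost under $Q$, averaged over the data.

If $Q$ is known, the optimal cost $v=v_Q$ takes values in $[0,1]$, equals $C$ on $S_0$, and satisfies

$$v(i)=\min\Big\{C(i);\ c(i)+\sum_jQ_{ij}v(j)\Big\},\qquad i\notin S_0. \tag{1}$$

The quantity under study is

$$R(M,q,N)=\sup\ \inf_\pi\int\big[W(\pi,Q)-v_Q(x_0)\big]F(dQ).$$

The supremum is over all models $(S,S_0,x_0,c,C,F)$ with $|S|\le M$ which satisfy Assumption 1. The rows of $Q$ may be dependent under $F$.

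## 3. Dynamic programming approach

We construct a policy which does not use the prior. It solves an empirical Bellman equation in which each visit to a state has its own batch of observations. Fresh samples at successive stages were used by Broadie and Glasserman (1997) and Kearns and Singh (1999). To reach the threshold $N^*$, however, almost all of our batches must contain just one observation. The point of the proof is that a small probability of a second observation keeps the errors from accumulating.

Fix $\gamma\in(0,1]$ and put

$$\beta=\gamma/8,\qquad a=8^{-1-1/\beta},\qquad K=\lfloor(1-2\beta)N\rfloor.$$

Stopping is optimal wherever $c(i)\ge1$. We add such states to $S_0$, which preserves $v$ and Assumption 1.

Suppose for the moment that the supply of observations is unlimited. For $i\notin S_0$ and $1\le k\le K$, let batch $(i,k)$ consist of

$$n_{ik}=\left\lceil\frac{\beta NL}{(k+L)^2}\right\rceil+\xi_{ik}$$

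fresh draws from $Q_{i\cdot}$. Here the $\xi_{ik}$ are independent Bernoulli variables with mean $8a$. For fixed $Q$, the batches, including their sizes, are independent. The numbers $r_k=E[1/n_{ik}]$ satisfy

$$r_k\le1-4a,\qquad r_k\le\frac{(k+L)^2}{\beta NL}. \tag{2}$$

An *extended state* is a pair $s=(i,\ell)$, where $\ell_j\in\{0,\dots,K\}$ counts the past transitions made from state $j$. The initial one is $s_0=(x_0,0)$. Call $s$ *terminal* if $i\in S_0$ or $\ell_i=K$, and in this case put $b(s)=C(i)$.

For non-terminal $s$, write $s^j=(j,\ell+e_i)$, where $e_i$ is the $i$-th unit vector. Let $\hat b(s)$ be the average of $b(s^j)$ over the draws $j$ in batch $(i,\ell_i+1)$, and put

$$b(s)=\min\{C(i);\ c(i)+\hat b(s)\}. \tag{3}$$

This is a finite backward recursion, and $0\le b\le1$. The policy stops as soon as $b(s)=C(i)$.

The error will be measured by the function

$$\Phi(y,x)=(y-x)^2h(x),\qquad h(x)=1+\frac{a^2}{9}(2-x)^2,\qquad x\in[0,2].$$

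The first lemma is in the spirit of the energy estimates for reflected backward equations in El Karoui et al. (1997). The factor $h$ turns running costs into a discount.

**Lemma 1** *(a) If $x,y\in[0,2]$ and $C\in[0,1]$, then*

$$\Phi(\min\{C,y\},\min\{C,x\})\le\Phi(y,x).$$

*(b) Let $Y$ and $B$ be bounded random variables with means $\bar y$ and $\bar b$, where $0\le B\le1$. Put $\sigma^2=\operatorname{Var}B$ and $\zeta^2=\operatorname{Var}(Y-B)$. Let $\hat b$ be a random variable in $[0,1]$ with mean $\bar b$ and variance $r\sigma^2$, where $0\le r\le1-4a$. Then, for $c\in[0,1]$,*

$$E\Phi(c+\bar y,c+\hat b)\le\Big(1-\frac{a^2c}{10}\Big)\Big[E\Phi(Y,B)+(1+a)r\sigma^2-(1-a)\zeta^2\Big].$$

Proof. Put $\mu=a^2/9$. On $[0,2]$ we have $1\le h\le1+4\mu\le10/9$ and $|h'|\le4\mu$.

(a) If $x\le C$, then $|\min\{C,y\}-x|\le|y-x|$. If $x,y\ge C$, the left-hand side is zero. In the remaining case $y<C<x$, and $\Phi(y,\cdot)$ is non-decreasing on $[y,2]$ because its derivative at $z$ is at least $(z-y)(2-8\mu)$.

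(b) Put $g=\bar y-\bar b$. Since $h$ is quadratic,

$$Eh(\hat b)=h(\bar b)+\mu r\sigma^2,\qquad Eh(B)=h(\bar b)+\mu\sigma^2.$$

Expand $(\bar y-\hat b)^2$ and $(Y-B)^2$ around $g$. In the linear terms we may subtract the constant $h(\bar b)$ from $h$, since the other factor is centred. The bound on $h'$ and the Cauchy–Schwarz inequality give

$$E\Phi(\bar y,\hat b)\le g^2h(\bar b)+\mu rg^2\sigma^2+8\mu|g|r\sigma^2+(1+4\mu)r\sigma^2,$$

$$E\Phi(Y,B)\ge g^2h(\bar b)+\mu g^2\sigma^2-8\mu|g|\sigma\zeta+\zeta^2.$$

Apply $8|g|\sigma z\le2ag^2\sigma^2+8z^2/a$ with $z=r\sigma$ and with $z=\zeta$. Using $r^2\le r$, we obtain

$$
\begin{aligned}
E\Phi(\bar y,\hat b)-E\Phi(Y,B)&\le\mu(r-1+4a)g^2\sigma^2+\Big(1+4\mu+\frac{8\mu}a\Big)r\sigma^2-\Big(1-\frac{8\mu}a\Big)\zeta^2\\
&\le(1+a)r\sigma^2-(1-a)\zeta^2.
\end{aligned}
$$

Finally, for $x,c\in[0,1]$,

$$h(x)-h(x+c)=\mu c(4-2x-c)\ge\mu c\ge\frac{a^2c}{10}h(x).$$

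Hence $\Phi(c+\bar y,c+\hat b)\le(1-a^2c/10)\Phi(\bar y,\hat b)$. ∎

Fix a matrix $Q$ which satisfies the return condition of Assumption 1. Let $\omega^2(i)$ be the variance of $v(J)$ when $J$ has distribution $Q_{i\cdot}$. Along the unstopped trajectory, let $k_t$ be the number of visits to $x_t$ up to and including time $t$, and let

$$w_t=\prod_{m<t}\Big(1-\frac{a^2c(x_m)}{10}\Big),\qquad t\le\tau.$$

The next lemma refines the total-variance argument of Azar, Munos and Kappen (2013) by recording the number of the visit.

**Lemma 2**

$$E\sum_{t<\tau}w_{t+1}(k_t+L)^2\omega^2(x_t)\le\frac{105L^2}{a^2}.$$

Proof. By (1), $v^2-(Qv)^2\le2c$ outside $S_0$, so $\omega^2\le Q(v^2)-v^2+2c$. Also, $c(x_t)w_t=10(w_t-w_{t+1})/a^2$. Therefore, on $\{t<\tau\}$,

$$w_{t+1}\omega^2(x_t)\le E\big[w_{t+1}v^2(x_{t+1})\mid x_0,\dots,x_t\big]-w_tv^2(x_t)+\Big(1+\frac{20}{a^2}\Big)(w_t-w_{t+1}).$$

Since $E\tau<\infty$, summation gives

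$$E\sum_{t<\tau}w_{t+1}\omega^2(x_t)\le E\Big[w_\tau+\Big(1+\frac{20}{a^2}\Big)(1-w_\tau)\Big]\le\frac{21}{a^2}. \tag{4}$$

Let $p_{ik}=E\sum_{t<\tau}w_{t+1}1\{x_t=i,\ k_t=k\}$. The strong Markov property gives $p_{ik}=p_{i1}\rho_i^{k-1}$, where $\rho_i\le q$ is a discounted return probability. Hence

$$\sum_kp_{ik}(k+L)^2=E(G+L)^2\sum_kp_{ik},$$

where $G$ is geometric with mean $1/(1-\rho_i)\le L$. We have $EG^2\le2L^2$, so $E(G+L)^2\le5L^2$. Multiply by $\omega^2(i)$, sum over $i$, and use (4). ∎

**Theorem 1** *(a) For every $\gamma\in(0,1]$ there is a constant $\kappa(\gamma)$ such that*

$$R(M,q,N)\le\kappa(\gamma)\sqrt{L/N}\qquad\text{whenever } N\ge(1+\gamma)N^*.$$

*Moreover, one policy, independent of the prior, keeps $W(\pi,Q)-v_Q(x_0)$ within this bound for every $Q$ satisfying the return condition.*

*(b) $R(M,q,N)\le1/2$ for all $M,q,N$.*

Proof. (a) Fix $Q$. Let $u(s)$ be the true expected cost of the policy (3) started at $s$, given the batches. For $s=(i,\ell)$, both $u(s)$ and $b(s)$ depend only on the batches $(j,k)$ with $k>\ell_j$. Define

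$$\Psi(s)=E\big[\Phi(v(i),b(s))+a\,\Phi(u(s),b(s))\big].$$

Then $\Psi(s)=0$ if $i\in S_0$, and $\Psi(s)\le2$ at the other terminal states.

Let $s$ be non-terminal and put $k=\ell_i+1$. Condition on all batches except $(i,k)$. This fixes all the values $b(s^j)$ and $u(s^j)$. Let $J$ have distribution $Q_{i\cdot}$, and put

$$B=b(s^J),\qquad\sigma^2=\operatorname{Var}B,\qquad\zeta^2=\operatorname{Var}(v(J)-B).$$

The conditional mean and variance of $\hat b(s)$ are $EB$ and $r_k\sigma^2$. By (1), (3) and Lemma 1(a),

$$\Phi(v(i),b(s))\le\Phi\Big(c(i)+\sum_jQ_{ij}v(j),\ c(i)+\hat b(s)\Big).$$

We also have

$$\Phi(u(s),b(s))\le\Phi\Big(c(i)+\sum_jQ_{ij}u(s^j),\ c(i)+\hat b(s)\Big),$$

because the left-hand side is zero if the policy stops, and equality holds otherwise.

Apply Lemma 1(b) with $Y=v(J)$ and with $Y=u(s^J)$, discarding the negative term in the second application. With weights $1$ and $a$, the variance terms add up to

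$$(1+a)^2r_k\sigma^2-(1-a)\zeta^2.$$

Now $\sigma^2\le(1+a)\zeta^2+(1+1/a)\omega^2(i)$, and $(1+a)^3(1-4a)\le1-a$. By (2), the resulting coefficient of $\zeta^2$ is non-positive. Since $(1+a)^3\le2$, we conclude that

$$\Psi(s)\le\Big(1-\frac{a^2c(i)}{10}\Big)\Big[\sum_jQ_{ij}\Psi(s^j)+\frac2a\,r_k\,\omega^2(i)\Big]. \tag{5}$$

Iterate (5) along the unstopped trajectory until a terminal extended state is reached. The probability that this happens outside $S_0$ is at most $Mq^K$. By (2) and Lemma 2,

$$\Psi(s_0)\le\frac{210L}{a^3\beta N}+2Mq^K.$$

The condition on $N$ gives $M\le q^{-N/(1+\gamma)}\le q^{-(1-4\beta)N}$, and so

$$Mq^K\le q^{2\beta N-1}\le2e^{-2\beta N/L}\le\frac L{\beta N}.$$

Since $(u-v)^2\le2(u-b)^2+2(v-b)^2$ and $h\ge1$,

$$E\big(u(s_0)-v(x_0)\big)^2\le\frac2a\Psi(s_0)\le\frac{424L}{a^4\beta N}. \tag{6}$$

It remains to respect the limit of $N$ observations per row. As $\sum_{k\ge1}(k+L)^{-2}\le1/L$,

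$$\sum_{k=1}^Kn_{ik}\le K+\beta N+\sum_{k=1}^K\xi_{ik}.$$

Row $i$ can exceed the limit only if more than $\beta N$ of its variables $\xi_{ik}$ equal one. This has probability at most $2^N(8a)^{\beta N}=4^{-N}$. Since $M\le q^{-N}\le2^N$, some row exceeds the limit with probability at most $2^{-N}$.

On that event, stop at time zero; otherwise, follow (3). This policy is admissible, and the modification adds at most $2^{-N}\le\sqrt{L/N}$ to the expected cost. By (6), one can take $\kappa(\gamma)=1+\sqrt{424/(a^4\beta)}$.

(b) Condition on the data. Let $V_t$ be the Bayesian Bellman function at the current state and posterior. By the Bellman equation (2) of Horiguchi and Piunovskiy (2013), $0\le V_t\le C(x_t)$, and before $\tau$ the value $V_t$ is at most $c(x_t)$ plus the conditional expectation of $V_{t+1}$. Put

$$\Gamma_t=\sum_{m<t}c(x_m),\qquad Z_t=\Gamma_t+V_t,\qquad Z_*=\min_{t\le\tau}Z_t.$$

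Then $Z$ is a non-negative submartingale up to $\tau$. The Bayesian optimal cost is $Z_0\le1$. Even with knowledge of $Q$, the realized cost is at least $Z_*$.

For $0<y<Z_0$, let $T$ be the first $t$ such that $Z_t\le y$, or $t=\tau$, or $\Gamma_{t+1}>y$. This is a stopping time, because $\Gamma_{t+1}$ is known at time $t$. We have $Z_t\le1+y$ for $t\le T$, and $Z_*\le y$ if and only if $Z_T\le y$. Hence

$$Z_0\le EZ_T\le1+y-P(Z_*\le y).$$

Integration over $y\in(0,Z_0)$ gives $Z_0-EZ_*\le Z_0-Z_0^2/2\le1/2$. ∎

## 4. Examples

The first example shows that neither the threshold $N^*$ nor the constant $1/2$ in Theorem 1 can be lowered. It uses two familiar devices. Martingale costs are the extremal examples for prophet inequalities, as in Hill and Kertz (1983). Coupon-collector arguments give logarithmic lower bounds in the estimation of Markov chains, as in Hsu, Kontorovich and Szepesvári (2015). Here they are combined so that a vanishing fraction of unobserved exits conceals the whole future of the cost.

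Fix integers $n\ge2$ and $m\ge1$. The *nodes* are the pairs $(t,y)$ with $0\le t\le n^3$ and $0\le y\le n$. The initial node is $(0,n)$. A node is final if $y=0$ or $t=n^3$, and the terminal cost is $C(t,y)=y/n$. Each non-final node has a running cost and two successors:

| Node $(t,y)$ | Running cost | Successor $+$ | Successor $-$ |
|---|---|---|---|
| $0<y<n$ | $0$ | $(t+1,y+1)$ | $(t+1,y-1)$ |
| $y=n$ | $1/n$ | $(t+1,n)$ | $(t+1,n-2)$ |

Along a path of nodes, let $\Gamma_t$ be the running cost paid before step $t$, and let $\Sigma_t$ be the sum of the first $t$ signs. The total cost of stopping at $(t,y_t)$ is

$$\Gamma_t+y_t/n=1+\Sigma_t/n. \tag{7}$$

To each non-final node attach its own *block* of $m$ further states, with $c=0$ and $C=1$. A *configuration* of the block consists of a sign and a partition of its states into two ordered lists, possibly empty. Append the successor with the chosen sign to the first list, and the other successor to the second list.

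The node moves with probability one to the first element of the first list. Each block state stays put with probability $q$, and otherwise moves to the next element of its list. Thus the chain leaves the block at the successor with the chosen sign. Under the prior, the configurations of the blocks are independent and uniform. Assumption 1 holds.

**Lemma 3** *In this model:*

*(a) $\displaystyle\int v_Q(x_0)F(dQ)\le\frac12+\frac1n$;*

*(b) every policy satisfies $\displaystyle\int W(\pi,Q)F(dQ)\ge1-\frac{2n^4}{(m+1)q^N}$.*

Proof. (a) The matrix $Q$ determines the path of nodes. A decision maker who knows $Q$ can therefore stop at the minimum of (7). Under the prior, $\Sigma_t$ is a simple symmetric random walk, which we continue independently after the final node.

Fix $1\le j\le n-1$, and let $T_j$ be the first time this walk hits $-j$ or $n-j$. The standard ruin formulae give

$$P(\Sigma_{T_j}=-j)=1-j/n,\qquad ET_j=j(n-j)\le n^2/4.$$

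If a running cost is paid at a step $t<T_j$, then $y_t=n$, and (7) gives $n\Gamma_{t+1}=\Sigma_t+1\le n-j$. Consequently $y_t\ge j+\Sigma_t>0$ at all nodes visited before $T_j$. The path of nodes thus reaches the total cost $1-j/n$ with probability at least

$$1-\frac jn-P(T_j>n^3)\ge1-\frac jn-\frac1{4n}.$$

The expected minimum of (7) is therefore at most

$$1-\frac1n\sum_{j=1}^{n-1}\Big(1-\frac jn-\frac1{4n}\Big)\le\frac12+\frac1n.$$

(b) For every observation from a block state, record whether it is a stay or a move. These records are independent of the configurations. Call a state *silent* if all its $N$ observations are stays. Call a block *hidden* if each of its two lists contains a silent state.

The two lists can be generated by uniformly ordering the $m$ states together with a separator. Given $z$ silent states, the separator has $z+1$ equally likely positions relative to them. The block therefore fails to be hidden with conditional probability at most $2/(z+1)$. The number $z$ is binomial with parameters $m$ and $q^N$, so

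$$E\frac1{z+1}=\frac{1-(1-q^N)^{m+1}}{(m+1)q^N}\le\frac1{(m+1)q^N}.$$

There are $n^4$ blocks. All of them are hidden with probability at least $1-2n^4/((m+1)q^N)$.

In a hidden block, cut each list just after its first silent state and exchange the two tails, including the appended successors. This reverses the sign. It changes only the rows of two silent states, so it leaves the data unchanged. Repeating the operation restores the configuration. Thus, for fixed records, the hidden configurations split into pairs with the same data and opposite signs.

Condition on the records, on the event that all blocks are hidden, and on the unordered pair of configurations in every block. The data are now fixed, while the signs are independent and uniform. Until the chain leaves a node, its trajectory has used only the configurations of earlier blocks. The next sign is therefore still uniform given everything observed, and (7) is a bounded martingale at the successive nodes.

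Stopping inside a block is no cheaper than moving to its exit and stopping there. Hence every policy has conditional expected cost at least $1$. On the complementary event, the cost is non-negative. ∎

**Theorem 2** *For all $M,q,N$,*

$$R(M,q,N)\ge\frac12-\frac6{(Mq^N)^{1/9}}.$$

Proof. Put $\Lambda=Mq^N$. If $\Lambda^{1/9}\le12$, the claim follows from $R\ge0$. Otherwise, take

$$n=\lfloor\Lambda^{1/9}\rfloor,\qquad m=\lfloor M/n^4\rfloor-2.$$

There are $(n^3+1)(n+1)\le2n^4$ nodes, so the model has at most $n^4(m+2)\le M$ states. Since $M\ge n^9$, we have $m+1\ge M/(2n^4)$. Lemma 3 gives

$$R(M,q,N)\ge\frac12-\frac1n-\frac{4n^8}{\Lambda}\ge\frac12-6\Lambda^{-1/9}.\qquad∎$$

The rate in Theorem 1(a) is already attained in the two-state game of Horiguchi and Piunovskiy (2013). The proof is the usual comparison of two hypotheses.

**Theorem 3** *For all $M,q,N$,*

$$R(M,q,N)\ge\frac1{32}\min\{1,\sqrt{L/N}\}.$$

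Proof. Let $\delta=\frac14\min\{1,\sqrt{L/N}\}$. Take $S=\{0,1\}$, $S_0=\{1\}$, $x_0=0$, and

$$C(0)=1,\qquad C(1)=0,\qquad c(0)=(1+\delta)/L.$$

The probability $Q_{01}$ is equally likely to be $p_0=1/L$ or $p_1=(1+2\delta)/L$.

Given the data and the randomization, a policy is a number $k\in\{0,1,\dots,\infty\}$ of unsuccessful trials after which to stop. Its excess costs under $p_0$ and $p_1$ are, respectively,

$$\delta\big(1-(1-p_0)^k\big),\qquad\frac{\delta}{1+2\delta}(1-p_1)^k.$$

Put $x=(1-p_0)^k$. Since $1-p_1\ge(1-p_0)^2$, their sum is at least $\frac23\delta(1-x+x^2)\ge\delta/2$.

The relative entropy of the data under $p_1$ with respect to the data under $p_0$ is at most

$$\frac{N(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{8N\delta^2}L\le\frac12.$$

By Pinsker's inequality, the two distributions have common mass at least $1/2$. The average excess cost is therefore at least $\frac12\cdot\frac12\cdot\frac\delta2=\delta/8$. ∎

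**Corollary 1** *Let $N_\varepsilon(M,q)$ be the least $N$ with $R(M,q,N)\le\varepsilon$.*

*(a) For each fixed $\varepsilon\in(0,1/2)$, we have $N_\varepsilon(M,q)/N^*\to1$ as $M\to\infty$, uniformly in $q\in[1/2,1)$.*

*(b) For $0<\varepsilon\le1/64$, the number $N_\varepsilon(M,q)$ lies between two absolute positive multiples of $L(\varepsilon^{-2}+\ln M)$.*

Proof. Recall that $\frac12L\ln M\le N^*\le L\ln M$. Theorem 2 gives

$$N_\varepsilon\ge N^*-9L\ln\frac6{1/2-\varepsilon}. \tag{8}$$

For $N=\lceil(1+\gamma)N^*\rceil$, Theorem 1(a) gives $R\le\kappa(\gamma)\sqrt{2/\ln M}$. Since $\gamma$ is arbitrary, (a) follows.

The upper bound in (b) is Theorem 1(a) with $\gamma=1$. For the lower bound, Theorem 3 gives $N_\varepsilon\ge L/(1024\varepsilon^2)\ge4L$. Then (8) gives $N^*\le N_\varepsilon+24L\le7N_\varepsilon$. ∎

Finally, consider the *posterior-mean rule*. At each step it replaces $Q$ by its current posterior mean and takes an action which is optimal for that matrix. In the two-state game it stops when $c(0)>C(0)(1-q_n)$, where $q_n$ is the posterior mean of the return probability. This is the optimal rule in Theorem 1 of Horiguchi and Piunovskiy (2013).

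Substituting an estimated matrix is known to bias value estimates; see Mannor, Simester, Sun and Tsitsiklis (2007). The next example amplifies this bias, so that the rule fails with a polynomial number of observations per state.

**Theorem 4** *For every $N\ge1$ and $\varepsilon\in(0,1/3)$, there is a model with $O((N/\varepsilon)^4)$ states, $q=1/2$ and a priori independent rows in which the Bayesian optimal cost is at most $\varepsilon$, while the posterior-mean rule has expected cost at least $1-2\varepsilon$.*

Proof. Put $\delta=1/(96(N+2))$ and $m=\lceil(2\delta\varepsilon)^{-2}\rceil$. All running costs are zero. The initial state has terminal cost $\varepsilon$ and leads to $(0,0)$. The other states are $(t,y)$, $0\le y\le t\le m$.

For $t<m$, the terminal cost is $1$, and the chain moves from $(t,y)$ to

$$(t+1,y+1),\quad(t+1,y),\quad(t,y)\qquad\text{with probabilities}\qquad\frac12,\quad\frac\eta2,\quad\frac{1-\eta}2.$$

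The parameters $\eta=\eta_{t,y}$ are independent and uniform on $[0,1]$. The states $(m,y)$ are final, with cost $1$ if $y\ge m(\ln2-\delta)$ and cost $0$ otherwise. Stopping at once costs $\varepsilon$, which proves the first assertion.

On leaving $(t,y)$, the second coordinate increases with probability $f(\eta)=1/(1+\eta)$, whose mean is $\ln2$. Let $\bar\eta$ be the posterior mean of $\eta$ given the data. The observations of the second and third kinds form a Bernoulli sample, of a size $k\le N$ independent of $\eta$. For the uniform prior, the mean posterior variance after $k$ trials is $1/(6(k+2))$. Since $f''\ge1/4$ on $[0,1]$,

$$Ef(\bar\eta)\le Ef(\eta)-\frac18E(\eta-\bar\eta)^2\le\ln2-2\delta.$$

Each layer is crossed once, and different rows and their data are independent. After averaging over the prior and the data, the final coordinate $y$ is therefore binomial. Its success probability is $\ln2$ for the true chain and at most $\ln2-2\delta$ for the chain with the initial posterior-mean matrix.

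Since $1/(4m\delta^2)\le\varepsilon^2$, Chebyshev's inequality shows that the true chain ends with cost $0$ with probability at most $\varepsilon^2$. It also shows that the continuation cost computed by the rule at time zero has mean at most $\varepsilon^2$. By Markov's inequality, the rule stops at time zero with probability at most $\varepsilon$. Outside these two exceptional events it pays $1$, wherever it stops. Its expected cost is at least $1-\varepsilon-\varepsilon^2\ge1-2\varepsilon$. ∎

**Remark 1** The constant $\kappa(\gamma)$ grows rapidly as $\gamma\to0$, and we have not determined the width of the transition around $N^*$. The lower bound in Theorem 2 uses dependent rows, so the threshold may be smaller for restricted classes of priors. Theorem 1 bounds the amount of data only: recursion (3) can have exponentially many extended states.
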